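# Tight Bounds on Valley Filling as a Cost-Oblivious Schedule for Non-Preemptive Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valley filling schedules flexible loads by minimizing the sum of squared aggregate loads. For non-preemptive loads, Davoudi, Chen and Qin showed that it can replace an unknown time-invariant convex cost if that cost satisfies a generalized monotonicity assumption. We observe that the assumption admits only quadratic costs once a job may last two slots, and we determine what can be guaranteed without it. The measure is the load factor: the smallest number by which the fractional valley-filling profile must be divided to cost no more than any feasible profile, under every nondecreasing time-invariant convex cost. For rectangular jobs of duration at most $d$ and unrestricted horizon, the worst-case load factor is $\Theta(d^2)$. For rectangular jobs on $T$ slots with unrestricted durations, it is $\Theta(\log^2T/\log\log T)$. For arbitrary nonnegative load shapes, it is $\Theta(\sqrt T)$. All three lower bounds already hold for the peak load, and they persist as the number of jobs grows.

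## I. Introduction

An aggregator rarely knows its cost function exactly. The expected cost of a load depends, for instance, on the distribution of renewable output. For preemptive loads with a time-invariant cost this does not matter, because the profile minimizing $\sum_t L(t)^2$ also minimizes $\sum_t\psi(L(t))$ for every convex $\psi$. In particular, it has the lowest peak.

Davoudi, Chen and Qin [1] carry this idea to non-preemptive loads. Their modified relaxation-adjustment-rounding (RAR) algorithm solves the convex relaxation with the quadratic cost and rounds the solution. By [1, Theorem 2], its sub-optimality under the true cost $\psi$ is independent of the number of jobs, provided that $\psi'$ satisfies *generalized monotonicity* [1, Assumption 2]. In their experiments the method also performs well for an expected-shortfall cost that violates this assumption [1, Section VI-C], a finding they describe as surprising.

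We ask how far the theorem extends without the assumption. The obstacle is different from the integrality gap. It is present in the relaxation itself, so a large population does not remove it.

### A. Related literature

The simultaneous optimality of valley filling for preemptive charging appears in Gan, Topcu and Low [2]. It is closely related to results on speed scaling [3] and on least majorized elements of polymatroids [4]. The cost equivalence lemma [1, Lemma 8] is the closest earlier result for non-preemptive jobs.

For fixed-rate charging, [5] bounds the sub-optimality of a randomized algorithm under the quadratic cost itself. Liu, Liu and Wong [6, Section 2] give a three-job example in which the best integer schedules for the peak and for a power cost differ. We know of no earlier bound, for non-preemptive jobs with time windows, on how the loss from valley filling grows with the durations or the horizon.

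Our performance measure is approximate majorization, as used by Goel and Meyerson [7]. The proofs borrow the reachability cut of network flow theory [9] and the covering argument behind the Hardy–Littlewood maximal inequality.

### B. Organization and contributions

Section II gives the model and Section III the results for rectangular jobs. Section IV treats pricing and general load shapes. Proofs are in the appendices. The contributions are as follows.

(a) We determine the worst-case load factor up to absolute constants in the last three settings of Table I.

(b) For rectangular jobs, we extend [1, Theorem 2] to every nondecreasing, Lipschitz, time-invariant convex cost, at the price of this factor. Any factor of smaller order leaves an error linear in the number of jobs.

(c) The same orders describe the worst ratio of the equilibrium peak to the optimal peak under prices that are affine and increasing in the load.

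**Table I. Worst-case load factor of valley filling**

| Jobs | Parameter | Load factor | Reference |
|---|---|---|---|
| Single-slot | none | $1$ | [1], [2] |
| Rectangular, any horizon | maximum duration $d$ | $\Theta(d^2)$ | Theorem 1 |
| Rectangular, any durations | horizon $T$ | $\Theta(\log^2T/\log\log T)$ | Theorem 2 |
| Any nonnegative shapes | horizon $T$ | $\Theta(\sqrt T)$ | Theorem 3 |

## II. Model

**Notations.** For integers $a<b$, the interval $[a,b)$ consists of the slots $a,\dots,b-1$. The horizon $\mathcal T$ is an interval of $T$ slots, and load profiles are zero outside it. For a profile $h$ and a finite set $U$ of slots, put $h(U)=\sum_{t\in U}h(t)$ and $\langle h\rangle_U=h(U)/|U|$. Logarithms have base 2.

### A. Non-preemptive jobs

We use the model of [1]. Each of $J\ge1$ rectangular jobs has a power $p_j>0$, a duration $d_j\le d^{\max}$, and a window, which is a subinterval of $\mathcal T$ of length at least $d_j$. A job is *inflexible* if its window has length exactly $d_j$.

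A *fractional schedule* gives each job a probability vector $s_j$ on its admissible starting times. It is *integral* if all entries are 0 or 1. Each positive entry $s_j(a)$ defines a *piece*. The piece has interval $I=[a,a+d_j)$, *mass* $p_js_j(a)$, *energy* $p_js_j(a)d_j$, and the window of its job. The *load* of a set of pieces at slot $t$ is the total mass of those containing $t$.

Throughout, $f$ is the *valley-filling profile*, the unique minimizer of $\sum_t L(t)^2$ among loads of fractional schedules. The letter $g$ denotes the load of an arbitrary fractional schedule of the same jobs.

### B. Cost model and load factor

Costs have the form $\Phi(L)=\sum_{t\in\mathcal T}\psi(L(t))$. For nonnegative profiles $x$ and $y$, the following conditions are equivalent [8, Chapter 4], and we write $x\prec_w y$ when they hold:

1. For every $s$, the sum of the $s$ largest entries of $x$ is at most that of $y$.
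2. For every $\lambda>0$, $\sum_t(x(t)-\lambda)_+\le\sum_t(y(t)-\lambda)_+$.
3. For every nondecreasing convex $\psi$, $\Phi(x)\le\Phi(y)$.

The *load factor* of an instance is the least $\alpha\ge1$ such that $f\prec_w\alpha g$ for all $g$. By condition 1, it is at least $\max f/\max g$.

### C. Optimality conditions

Fix a schedule with load $f$. The *level* of a piece with interval $I$ is $\langle f\rangle_I$. We use two facts about the pieces of this schedule.

**(O)** The interval of each piece minimizes $\langle f\rangle_I$ among all intervals of the same length in its window.

**(E)** Pieces whose windows lie in a set $U$ have total energy at most $g(U)$.

Fact (O) is the first-order condition of a convex program over a product of simplices. It is therefore also sufficient: a schedule that satisfies (O) with respect to its own load is valley filling. Fact (E) holds because every schedule serves those jobs inside $U$.

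Exact cost equivalence cannot be extended beyond quadratics.

**Proposition 1 (Only quadratic costs are equivalent).** *Let $\psi$ be convex and differentiable, and suppose it is not a polynomial of degree at most two on $(0,\infty)$. Then there is an instance with $T=4$ and $d^{\max}=2$ on which $f$ does not minimize $\Phi$ over fractional schedules. Moreover, $\psi$ violates [1, Assumption 2] whenever $d^{\max}\ge2$.*

## III. Performance of Valley Filling

### A. Main results

**Theorem 1 (Dependence on the duration).** *Let $A(d)$ be the supremum of the load factor over rectangular instances with $d^{\max}\le d$ and any horizon. Then*
$$\left\lfloor\frac{d-1}{2}\right\rfloor^2\le A(d)\le 50\,d(d+1).$$

**Theorem 2 (Dependence on the horizon).** *Let $B(T)$ be the supremum of the load factor over rectangular instances with $T\ge4$ slots. There are absolute constants $c,C>0$ such that*
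$$c\,\frac{\log^2T}{\log\log T}\le B(T)\le C\,\frac{\log^2T}{\log\log T}.$$

Let $L^{\mathrm I}$ be the load returned by the modified RAR algorithm, and let $L^\star$ be the load of an integral schedule minimizing $\Phi$. The proofs of [1, Lemmas 3–4 and Theorem 1] show that every outcome of the rounding satisfies
$$\|L^{\mathrm I}-f\|_1\le 2d^{\max}T\max_j p_jd_j. \tag{1}$$

**Corollary 1 (Modified RAR without generalized monotonicity).**

*(a) For rectangular jobs, let $\alpha$ be either upper bound above. For every nondecreasing, convex, $K$-Lipschitz $\psi$,*
$$\Phi(L^{\mathrm I}/\alpha)-\Phi(L^\star)\le 2d^{\max}TK\max_jp_jd_j .$$

*(b) Let $\alpha\ge1$ be smaller than the lower bound in Theorem 1 or Theorem 2. The corresponding class contains unit-power instances with a fixed horizon and $J\to\infty$, and there are shortfall costs $\psi(x)=(x-R_J)_+$, such that $\Phi(L^\star)=0$ and $\Phi(L^{\mathrm I}/\alpha)=\Omega(J)$ for every outcome of the rounding.*

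### B. Analysis of valley filling

Two lemmas reduce both upper bounds to showing that $g$ is large around the windows of high-level pieces.

**Lemma 1 (Stacking).** *Let $h$ be the load of a set of pieces, each of whose intervals satisfies $\langle h\rangle_I\le\lambda$. Then $h\le4\lambda$ everywhere.*

**Lemma 2 (From density to majorization).** *Let $h$ be the load of a set $\mathcal P$ of pieces, and let $\kappa\ge1$. Suppose that for every $\lambda>0$ some finite set $U$ contains the windows of all pieces of $\mathcal P$ with level at least $\lambda$, and satisfies $g(U)\ge\lambda|U|/\kappa$. Then $h\prec_w8\kappa g$.*

The factor $d^2$ comes from a pigeonhole argument on paths whose steps have length at most $d$.

**Lemma 3 (High pieces are dense).** *Let $d^{\max}\le d$ and $\lambda>0$. Let $Z$ be an interval of length $d(d+1)$ inside the window of a piece of level at least $\lambda$. Then the pieces of level at least $\lambda$ deliver at least $\lambda$ units of energy inside $Z$.*

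For Theorem 2, define the maximal function $Mg(z)=\max_{Q\ni z}\langle g\rangle_Q$, where $Q$ ranges over intervals.

**Lemma 4 (Local excess).** *Let $T\ge4$, and let the interval $Q$ contain $z\in\mathcal T$. The pieces that do not contain $Q$ contribute at most $(26\lceil\log T\rceil+4)Mg(z)$ to $\langle f\rangle_Q$.*

Applying this bound at $O(\log T/\log\log T)$ nested scales gives a pointwise comparison.

**Lemma 5 (Maximal inequality).** *For $T\ge4$ there is $\Gamma_T=O(\log^2T/\log\log T)$ such that $Mf(z)\le\Gamma_T\,Mg(z)$ for all $z\in\mathcal T$.*

### C. Necessity of the load factor

In the next two lemmas all jobs have unit power, and both $f$ and $g$ are loads of integral schedules.

**Lemma 6 (Ratchet).** *For every integer $q\ge2$ and every $\delta>0$, there is an instance with durations in $\{1,2q-1,2q+1\}$ and a load $g$ such that $\max f\ge(q^2-\delta)\max g$.*

**Example 1 (The ratchet for $q=2$).** Add a small multiple of the periodic pattern $(2,-1,2,-1,-1)$ to a constant load. The three-slot sums of the pattern are $3,0,0,0,0$. Jobs of duration 3 can therefore use four of the five phases without seeing any increase, whereas a job of duration 5 always sees one.

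Starting masses $(0,2,1,1,2)$ for the jobs of duration 3 avoid the bad phase and produce a load between 3 and 4. An inflexible load of size about 1 suffices to even this out.

By alternating the two durations, the load can be raised in many tiny steps without any job wishing to move. It climbs to 4, although another schedule has peak close to 1.

**Lemma 7 (Wall and tower).** *There is $c>0$ such that, for every $T\ge4$, some instance with $T$ slots has a load $g$ with $\max f\ge c\,(\log^2T/\log\log T)\max g$.*

Here jobs of geometrically decreasing lengths first create a jump of height $\Theta(\log T)$ between two adjacent slots. This wall then holds in place $\Theta(\log T/\log\log T)$ further layers, each of height $\Theta(\log T)$.

**Remark 1.** The instances of Lemma 6 have very long horizons. This is unavoidable: by Theorem 2, a load factor of order $d^2$ requires $T\ge2^{\Omega(d)}$.

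## IV. Extensions

### A. Decentralization

Suppose energy in slot $t$ is priced at $aL(t)+b$ with $a>0$. Condition (O) then says that no price-taking piece can lower its bill by moving. Hence $f$ is the unique equilibrium load, by the classical correspondence between equilibria and convex programs [10]. Since Lemmas 6 and 7 concern peaks, Theorems 1 and 2 also give the order of the worst ratio of the equilibrium peak to the minimum peak.

### B. Realistic load shapes

As in [1, Section V-C], let each job now follow an arbitrary nonnegative power profile once started. The definitions of $f$ and of the load factor are unchanged, but the polylogarithmic guarantee is lost.

**Theorem 3 (General shapes).** *Over instances with $T$ slots and arbitrary nonnegative shapes, the supremum of the load factor lies between $\sqrt T/15$ and $\sqrt T$. The lower bound holds for the ratio of peaks.*

## V. Concluding Remarks

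For non-preemptive jobs, valley filling is exactly optimal on all instances only when the differentiable convex cost is quadratic. For rectangular jobs it remains approximately optimal for all nondecreasing time-invariant convex costs at once, and we have found the order of the approximation in each of the two natural parameters.

These are worst-case statements with unoptimized constants, so they do not conflict with the experiments in [1]. We have not determined the joint dependence on $d$ and $T$, or the leading constant of $A(d)$.

## Appendix A. Proofs for Sections II and III-B

**Proof of Proposition 1.** The derivative $\psi'$ is continuous and is not affine on $(0,\infty)$. So there are $0<a<b$ with $\psi'(a)+\psi'(b)\ne2\psi'(e)$, where $e=(a+b)/2$. Assumption 2 of [1] forces two pairs with equal sums to have equal sums of $\psi'$, so it fails.

Take a job of power $a$ and duration 2 whose window is the whole horizon. Split it equally between its first and last positions, and add inflexible single-slot jobs to make the load $(a,b,e,e)$. The three positions have load sums $2e$, $b+e$ and $2e$, so (O) holds. Mass can be moved between the two used positions in either direction, and the derivative of $\Phi$ along this move is nonzero. ∎

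Two elementary facts are used below.

*Covering.* A finite family of intervals has a subfamily with the same union that covers no slot more than twice. Any minimal subcover will do.

*Crossing.* Let $S\subseteq\mathbb Z$. Call slot $t$ an *entry* if $t\notin S$ and $t+1\in S$, and an *exit* if $t\in S$ and $t+1\notin S$. A piece $[a,b)$ *enters* $S$ if $a\notin S$ and $b\in S$. A piece that does not enter $S$ contains at least as many exits as entries. Hence, if $h_0$ is the load of pieces none of which enters $S$,
$$\sum_{\text{entries }t}h_0(t)\le\sum_{\text{exits }t}h_0(t). \tag{2}$$

**Proof of Lemma 1.** Fix a slot $t$. Each piece containing $t$ has at least half of its slots at or before $t$, or at least half at or after $t$. Among pieces of the first kind, take one that starts last. All pieces of that kind cover its slots up to $t$, so their total mass is at most $2\lambda$. The second kind is symmetric. ∎

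**Proof of Lemma 2.** By Lemma 1, the pieces of level below $\lambda$ have load at most $4\lambda$. By (E), the other pieces of $\mathcal P$ have energy at most $g(U)$. The hypothesis gives $g(U)\le2\big(g(U)-\lambda|U|/(2\kappa)\big)$. Therefore
$$\sum_t(h(t)-4\lambda)_+\le g(U)\le2\sum_t\Big(g(t)-\frac{\lambda}{2\kappa}\Big)_+\le\sum_t(8\kappa g(t)-4\lambda)_+ .$$
This is condition 2 for $h\prec_w 8\kappa g$. ∎

**Proof of Lemma 3.** Write $Z=[x,y)$, and let $k\le d$ be the duration of the given piece. Let $W:\mathbb Z\to\mathbb R$ have increments $W(t+1)-W(t)=f(t)-\lambda$. By (O),
$$W(t+k)\ge W(t)\qquad\text{for }x\le t\le y-k. \tag{3}$$

Write $f=h_0+h_1$, where $h_0$ is the load of the pieces of level below $\lambda$. Allow three kinds of moves on $\mathbb Z$:

- $a\to b$, if $[a,b)$ is the interval of a piece of level below $\lambda$;
- $t\to t+1$, if $f(t)<\lambda$;
- $t+1\to t$, if $f(t)>\lambda$.

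Every move strictly decreases $W$ and advances by at most $d$. Let $S$ be the set of integers from which some integer $\ge y$ can be reached, possibly with no moves.

No integer $\le x$ belongs to $S$. Otherwise, take a path from such an integer to one that is $\ge y$. For $0\le i\le k$, let $t_i$ be its first point that is at least $x+id$. Then $x+id\le t_i<x+(i+1)d\le y$, and $W(t_0)>\dots>W(t_k)$. Two of these $k+1$ points are congruent modulo $k$, which contradicts (3).

Thus all entries and exits of $S$ lie in $Z$. If there are $e$ exits, there are $e+1$ entries. By the definition of $S$, we have $f\ge\lambda$ at entries and $f\le\lambda$ at exits, and no piece of level below $\lambda$ enters $S$. Now (2) gives $(e+1)\lambda-h_1(Z)\le e\lambda$, that is, $h_1(Z)\ge\lambda$. ∎

**Proof of the upper bound in Theorem 1.** Put $D=d(d+1)$. Call a piece *narrow* if its window is shorter than $D$, and *wide* otherwise.

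By (E), the narrow load at $t$ is at most $\sum_{|t'-t|<D}g(t')$. This is a sum of fewer than $2D$ shifts of $g$, so the narrow load is $\prec_w2Dg$.

For the wide pieces, fix $\lambda>0$. Let $h_1$ be the load of all pieces of level at least $\lambda$, and let $U_0$ be the union of the windows of the wide ones among them. This set is a union of intervals $Z$ as in Lemma 3. By covering,
$$h_1(U_0)\ge\frac{\lambda|U_0|}{2D}.$$

Let $U$ be the set of slots at distance less than $D$ from $U_0$. Each component of $U_0$ has length at least $D$, so $|U|\le3|U_0|$. Every piece of level at least $\lambda$ that meets $U_0$ has its window in $U$. Hence (E) gives
$$g(U)\ge h_1(U_0)\ge\frac{\lambda|U|}{6D}.$$

By Lemma 2, the wide load is $\prec_w48Dg$. The sum of the $s$ largest entries is subadditive, so $f\prec_w50Dg$. ∎

**Proof of Lemma 4.** Scale the powers so that $Mg(z)=1$.

For integers $u\le v$, say that a piece $[a,b)$ *spans* $(u,v)$ if $a\le u$ and $b\ge v$. Let $h_{u,v}$ be the load of the pieces that do not span $(u,v)$. The remaining load $f-h_{u,v}$ is nonincreasing on the slots $t\ge u$ and nondecreasing on the slots $t<v$.

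Consider integer triples $(u,v,r)$ with $u\le v$, $r\ge\max\{1,v-u\}$ and $z\in[u-r,v+r)$. Such a triple is a *right $\lambda$-ramp* if
$$\langle h_{u,v}\rangle_{[x,\,v+r)}\ge\lambda\quad\text{for all }u\le x\le v,$$
and a *left $\lambda$-ramp* if
$$\langle h_{u,v}\rangle_{[u-r,\,x)}\ge\lambda\quad\text{for all }u\le x\le v.$$
Its *length* is $r$.

*Claim. Let $\lambda>0$. If there is a $(\lambda+13)$-ramp of length $r$, then there is a $\lambda$-ramp of length at least $2r$.*

By time reversal, assume that $(u,v,r)$ is a right ramp, and suppose the conclusion fails. Put $h=h_{u,v}$. Let $W$ have increments $h-\lambda$, normalized by $\max_{u\le x\le v}W(x)=0$. Then
$$W(v+r)\ge13r,\qquad W(y)<0\ \text{ for all }y\ge v+2r. \tag{4}$$
The second statement holds because $(u,v,y-v)$ would otherwise be a right $\lambda$-ramp.

Call a non-spanning piece $[a,b)$ *rising* if $b>v$ and $W(b)>\max\{0,W(a)\}$. Such a piece has $u<a<b<v+2r$. Its length $k$ is therefore less than $3r$, and $\langle h\rangle_{[a,b)}>\lambda$. We show that its window lies in $[u-6r,v+5r)$.

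Suppose first that the window contains $[a,v+5r)$. By (O) and the monotonicity of $f-h$, every right shift of $[a,b)$ inside the window has $h$-average above $\lambda$. Choose $i$ with $v+2r\le b+ik<v+5r$. Then $W(b+ik)\ge W(b)>0$, contrary to (4).

Suppose next that the window contains $[u-6r,b)$. Put $h'=h_{u,b}\ge h$. Since $f-h'$ is nondecreasing on the slots before $b$, (O) shows that every interval of length $k$ in $[u-6r,b)$ has $h'$-average above $\lambda$. Let $W'$ have increments $h'-\lambda$, and let $x_0$ minimize $W'$ over $u\le x\le b$. Choose $y\equiv x_0\pmod k$ with $u-6r<y\le u-3r$. Then $W'(y)\le W'(x_0)\le W'(x)$ for all $u\le x\le b$. So $(u,b,u-y)$ is a left $\lambda$-ramp of length at least $3r$, again a contradiction.

Let $h_1$ be the load of the rising pieces, and put $h_0=h-h_1$. The interval $[u-6r,v+5r)$ contains $z$ and has length at most $12r$. By (E),
$$\sum_th_1(t)\le12r. \tag{5}$$

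For real $\theta\in(0,13r)$, let $S=\{t>v:W(t)>\theta\}$. By (4), this set is finite and nonempty, so it has equally many entries and exits, and at least one of each. At every exit, $h_0\le h<\lambda$.

A non-spanning piece $[a,b)$ that enters $S$ has $a>u$ and $W(a)\le\theta<W(b)$, so it is rising. Thus (2) applies to $h_0$, and some entry $t$ has $h_0(t)<\lambda$. At this entry,
$$W(t)\le\theta<W(t+1)<W(t)+h_1(t).$$
The real intervals $[W(t),W(t)+h_1(t))$ therefore cover $(0,13r)$. This contradicts (5) and proves the claim.

Now put $n=\lceil\log T\rceil$ and $\mu=13n+2$. A $\mu$-ramp would yield, after $n$ applications of the claim, a $2$-ramp of length at least $T$. This is impossible because the total energy is $g(\mathcal T)\le T$.

Write $Q=[u,v)$. Then $(u,u,|Q|)$ is not a right $\mu$-ramp, and $(v,v,|Q|)$ is not a left one. A piece $[a,b)$ that does not contain $Q$ has $a>u$ or $b<v$. Hence
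$$\langle h_{u,v}\rangle_Q\le\langle h_{u,u}\rangle_Q+\langle h_{v,v}\rangle_Q\le2\mu .\qquad∎$$

**Proof of Lemma 5.** Keep the normalization and the numbers $n,\mu$ of the previous proof. For an interval $Q\ni z$, let $m(Q)$ be the total mass of the pieces containing $Q$.

Put $r=|Q|$, and form $Q'$ by adding a flank of $2nr$ slots on each side of $Q$. Then $|Q'|=(4n+1)r\le5nr$. Let $h$ be the load of the pieces that do not contain $Q'$. Lemma 4 gives $h(Q')\le10\mu nr$. Divide the pieces that contain $Q$ but not $Q'$ into three classes.

1. *Length at least $nr$.* Each has at least $nr$ slots in $Q'$, so their mass is at most $10\mu$.
2. *Shorter, with window inside $Q'$.* Their energy is at most $5nr$ by (E). Each has length at least $r$, so their mass is at most $5n$.
3. *All others.* Such a piece has its interval $I$ inside $Q'$, and its window contains a whole flank. Disjoint shifts of $I$ cover at least $nr$ slots of that flank. Since $f-h$ is constant on $Q'$, (O) gives $\langle h\rangle_I\le10\mu$. All these pieces contain $z$, so their mass is at most $40\mu$ by Lemma 1.

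Thus $m(Q)\le m(Q')+50\mu+5n$. Repeat the enlargement until the interval is longer than $T$, at which point $m$ vanishes. Together with Lemma 4, this gives
$$\langle f\rangle_Q\le2\mu+m(Q)\le\Gamma_T:=2\mu+(50\mu+5n)\left\lceil\frac{\log(T+1)}{\log(4n+1)}\right\rceil .\qquad∎$$

**Proof of the upper bound in Theorem 2.** Let $z$ lie in the window of a piece of level at least $\lambda$. By (O), $Mf(z)\ge\lambda$. By Lemma 5, $z$ lies in an interval with $g$-average at least $\lambda/\Gamma_T$.

Let $U$ be the union of one such interval for each such $z$. By covering, $g(U)\ge\lambda|U|/(2\Gamma_T)$. Lemma 2 gives $f\prec_w16\Gamma_Tg$. ∎

## Appendix B. Proofs for Section III-C and Corollary 1

Both constructions have rational powers and rational schedules. Multiply all powers by a suitable integer and split the jobs into unit-power copies. This makes both schedules integral, and it preserves (O) and the ratio of peaks. So we may work with general powers and fractional schedules.

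**Proof of Lemma 6.**

*1) Two sequences.* Put $P=2q+1$ and $k=2q-1$. For $t\in\mathbb Z$, define $\iota(t)\in\{0,\dots,P-1\}$ by $t\equiv2\iota(t)\pmod P$. Set
$$N(t)=\min\{\iota(t),P-\iota(t)\},\qquad W(t)=\frac{t+k\,\iota(t)}{P}.$$

The difference $\iota(t+1)-\iota(t)$ is $q+1$ if $\iota(t)<q$, and $-q$ otherwise. It follows that $N(t)+N(t+1)\in\{q,q+1\}$ and $W(t+1)-W(t)\in\{q,1-q\}$. A full period of $N$ sums to $q(q+1)$, so
$$\text{any $k$ consecutive values of $N$ sum to $q^2$ or $q^2-1$.} \tag{6}$$
Since $\iota(t+k)\equiv\iota(t)-1\pmod P$,
$$W(t+k)\ge W(t),\quad\text{with equality whenever }N(t)>0. \tag{7}$$
Finally, $W(t)-t/P$ is $P$-periodic, lies in $[0,k]$, and vanishes when $P\mid t$.

*2) Stages.* Let $\eta$ be the reciprocal of a large integer, and put $\epsilon=\eta/P$ and $\gamma=\epsilon/P$. The horizon starts at 0 and consists of consecutive stages with heights
$$H=q^2,\ q^2-\gamma,\ q^2-2\gamma,\ \dots,\ 0.$$
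Write $H(t)$ for the height of the stage containing $t$.

Each stage has five consecutive blocks $B_1,\dots,B_5$, whose lengths are positive multiples of $P$. Set $|B_1|=|B_4|=2Pq^2/\eta$ and $|B_3|=kP$. The other two lengths are chosen in step 3.

Define a weight $\beta(t)$ that falls linearly from 1 to 0 across $B_1$, is 0 on $B_2\cup B_3$, rises linearly to 1 across $B_4$, and is 1 on $B_5$. For $t<0$, put $\beta=1$ and $H=q^2$. Over any $P$ consecutive slots, each of $\beta H$ and $(1-\beta)H$ varies by at most $\eta/2+\gamma\le\eta$.

*3) Flexible jobs.* At each slot $t$ of the horizon start the following jobs, omitting any of power zero:

- a *short* job of duration $k$ and power $(1-\beta(t))H(t)N(t)/q^2$, whose window runs from $t$ to the end of the next block $B_5$;
- if $P\mid t$, a *long* job of duration $P$ and power $\beta(t)H(t)$, whose window runs from $t$ to the end of the next block $B_2$.

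Call the last block of a window the job's *destination*. Every job starts before its destination. The destination exists because the last stage has height zero.

Working from left to right, choose the length of each $B_2$ and $B_5$ to be a positive multiple of $kP$ that is at least $1/\eta$ times the total energy destined for it.

By (6), the slow variation in step 2, and $H\le q^2$, the flexible jobs as started above have load in
$$[\,H(t)-1-2\eta,\ H(t)+2\eta\,]\quad\text{at slot }t. \tag{8}$$

*4) Inflexible jobs.* Within a stage, measure time from its beginning. This preserves residues modulo $P$. Let $B_2$ end at time $mP$, put $\widetilde W=\min\{W,m+k\}$, and prescribe the total load
$$f(t)=H+3\eta+\epsilon\big(\widetilde W(t+1)-\widetilde W(t)\big).$$
We have $\widetilde W=W$ for $t\le mP$, and $\widetilde W$ is constant for $t\ge(m+k)P$. In particular, $f=H+3\eta$ on $B_4\cup B_5$.

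Everywhere in the stage, $H+2\eta\le f\le H+4\eta$. By (8), we obtain the load $f$ by adding inflexible single-slot jobs with powers in $[0,1+6\eta]$.

*5) Verification of (O).* The window of a short job lies in one stage. There,
$$f([t,t+k))=k(H+3\eta)+\epsilon\big(\widetilde W(t+k)-\widetilde W(t)\big).$$
Truncation preserves (7). So the last term is nonnegative, and it is zero wherever a short job starts.

Now take a long job, and use the height $H$ and the local time of the stage containing its destination. Its window lies within the blocks $B_4,B_5$ of the preceding stage, if there is one, and the blocks $B_1,B_2$ of this stage. On that range,
$$f(t)=H+\gamma+3\eta+\epsilon\big(V(t+1)-V(t)\big),$$
where $V(t)=W(t)-t/P$ for $t\ge0$, and $V(t)=0$ for $t\le0$. We have $V(t+P)\ge V(t)$ for all $t$, with equality when $P\mid t$. So the long jobs satisfy (O) as well, and $f$ is the valley-filling profile.

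*6) A better schedule.* Tile each destination by intervals of the relevant duration, and spread each job uniformly over the tiles of its destination. The flexible load is then at most $\eta$ everywhere, so $\max g\le1+7\eta$. Since $\max f\ge q^2$, a small enough $\eta$ proves the lemma. ∎

This gives the lower bound in Theorem 1 for $d\ge5$. For $d\le4$ that bound is at most 1 and is trivial.

**Proof of Lemma 7.**

*1) A test for (O).* Consider a piece $I=[a,b)$ with window $[a,e)$. Suppose there are numbers $\tau$ and $\sigma>0$, and an initial segment $I_0$ of $I$, such that
$$f\ge\tau\text{ on }[b,e),\qquad f\le\tau-\sigma\text{ on }I_0,\qquad\sum_{t\in I}(f(t)-\tau)_+\le\sigma|I_0|. \tag{9}$$
Then every initial segment of $I$ has average at most $\tau$. A right shift exchanges such a segment, possibly all of $I$, for equally many slots of $[b,e)$. Hence (O) holds. The mirror image of this test applies to windows that extend to the left.

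*2) Parameters.* For a large integer $\nu$, put $n=2\nu+2$ and $m=\lfloor\nu/\log(16\nu)\rfloor$. Define
$$v_i=(16\nu)^{m-i}\ \ (0\le i\le m),\qquad r_i=nv_0\,40^{\,n+1-i}\ \ (1\le i\le n),\qquad r_{n+1}=0.$$
The *core* is $[0,v_0)$. For $x\ge1$, the slots $-x$ and $v_0-1+x$ are at *distance* $x$ from it.

*3) The wall.* For $1\le i\le n$, the *own side* of index $i$ is the left if $i$ is odd and the right if $i$ is even.

Wall job $i$ has power 1 if $i=1$, and power 2 otherwise. It covers the core and the distances $1,\dots,r_i$ on its own side. Its window consists of these slots and the distances $1,\dots,3r_i$ on the opposite side.

*Support* $i$ is an inflexible job of power 2 covering the distances $(r_{i+1},3r_i]$ on that opposite side. The supports are pairwise disjoint.

The wall jobs with index at most $i$ and with the parity of $i$ have total power $i$. So the wall and the supports have load $n+1$ on $[-v_0,0)$, and load $2n-1=n+1+2\nu$ on the core.

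*4) The tower.* For $1\le i\le m$, tower job $i$ has power $\nu$, interval $[-8v_i,v_i)$ and window $[-8v_i,v_{i-1})$. All these intervals and windows lie in $[-v_0,v_0)$. The energy of job $i$ is $9\nu v_i=\frac9{16}v_{i-1}$. Hence, for $0\le i\le m$, the tower jobs with index above $i$ have total energy at most $v_i$.

Let $f$ be the total load of the wall, the supports and the tower.

*5) Tower job $i$ satisfies (O).* Take $\tau=n+1+(i+1)\nu$, $\sigma=\nu$ and $I_0=[-8v_i,-v_i)$. Then $f=\tau$ on $[v_i,v_{i-1})$, and $f=\tau-\nu$ on $I_0$.

Without the later tower jobs, the load on $I$ exceeds $\tau$ only on $[0,v_i)$, where it equals $\tau+\nu$. So the sum in (9) is at most $\nu v_i+v_i\le\nu|I_0|$.

*6) Wall job $i$ satisfies (O).* Take $\tau=i+1$ and $\sigma=1$. Let $I_0$ consist of the distances $(r_i/2,r_i]$ on the job's own side. There $f=i$.

On the opposite side, at distances up to $r_{i+1}$, the wall jobs contribute at least $i+1$. At the distances $(r_{i+1},3r_i]$, the earlier wall jobs contribute $i-1$ and support $i$ contributes 2. Thus $f\ge\tau$ on the rest of the window.

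Any excess over $\tau$ on $I$ comes from wall jobs on the core, from the tower, or from wall jobs and supports of larger index outside the core. So the sum in (9) is at most
$$2nv_0+v_0+8\sum_{j>i}r_j\le\Big(\frac3{40}+\frac8{39}\Big)r_i<\frac{r_i}2=|I_0|.$$
Therefore $f$ is the valley-filling profile, and $f(0)\ge m\nu$.

*7) A better schedule.* Move wall job $i$ to the far end of its window. It then lies within the distances $(r_i,3r_i]$, so the wall jobs become pairwise disjoint.

Split tower job $i$ into $\nu$ unit-power jobs and run them one after another in $[v_i,v_{i-1})$. They fit because $9\nu\le16\nu-1$. The resulting load $g$ is at most 1 on the core and at most 4 elsewhere.

The ratio of peaks is at least $m\nu/4=\Omega(\nu^2/\log\nu)$. Since $v_0\le2^\nu$, the instance occupies at most $v_0+6r_1=2^{O(\nu)}$ slots. For large $T$, choose $\nu=\Theta(\log T)$ so that the instance fits, and pad it with empty slots. Bounded values of $T$ are covered by decreasing $c$. ∎

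This gives the lower bound in Theorem 2.

**Proof of Corollary 1.** Part (a) follows from $\Phi(f/\alpha)\le\Phi(L^\star)$, the bound (1), and Lipschitz continuity.

For (b), take an instance from Lemma 6 or 7 with $\max f>\alpha\max g$, and make $N$ copies of every job. The valley-filling profile becomes $Nf$, and the right side of (1) does not change. Put $R_J=N\max g$. Then $\Phi(L^\star)=0$, whereas
$$\Phi(L^{\mathrm I}/\alpha)\ge N\Big(\frac{\max f}{\alpha}-\max g\Big)-2(d^{\max})^2T .\qquad∎$$

## Appendix C. Proof for Section IV

**Proof of Theorem 3.** Let $G$ be the sum of the $s$ largest entries of $g$. Its other entries are at most $G/s$, so $\|g\|_2^2\le G^2+(T-s)G^2/s^2$. The sum of the $s$ largest entries of $f$ is therefore at most
$$\sqrt s\,\|f\|_2\le\sqrt s\,\|g\|_2\le G\sqrt{s+T/s-1}\le G\sqrt T .$$

For the lower bound we may assume $T\ge6$. Let $\ell$ be the largest power of two with $6\ell^2\le T$, and put $n=4\ell^2-1$.

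We use a maximal-length binary sequence [11]. Let $\omega$ generate the multiplicative group of the field with $4\ell^2$ elements, and put $S=\{0\le t<n:\operatorname{Tr}(\omega^t)=1\}$. For $0<x<n$, the maps $y\mapsto\operatorname{Tr}(y)$ and $y\mapsto\operatorname{Tr}(\omega^xy)$ are independent linear forms over $\mathbb F_2$. Hence $|(S+x)\setminus S|\ge\ell^2$.

Take $\ell$ identical jobs with admissible starts $0,\dots,\ell-1$. Each draws power 1 at the offsets in $S$, power $\ell$ at the offset $n+\ell$, and nothing otherwise. Add an inflexible load of $2\ell$ on $[0,n+\ell)\setminus S$. The instance occupies $n+2\ell\le T$ slots.

If all jobs start at 0, the load is $\ell$ on $S$, $2\ell$ on the rest of $[0,n+\ell)$, and $\ell^2$ at slot $n+\ell$. Consider the inner product of a job's profile with this load. A shift by $0<x<\ell$ saves $\ell^3$ at the last offset, and adds $\ell\,|(S+x)\setminus S|\ge\ell^3$ at the others. The first-order condition holds, so this schedule is valley filling and its peak is at least $\ell^2$.

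Giving the jobs distinct starts yields a peak of at most $3\ell$. The ratio is at least $\ell/3\ge\sqrt T/15$. ∎

## References

[1] M. Davoudi, M. Chen, and J. Qin, "Extended version: Non-preemptive scheduling of flexible loads in smart grids via convex optimization," arXiv:2503.04909, 2025.

[2] L. Gan, U. Topcu, and S. H. Low, "Optimal decentralized protocol for electric vehicle charging," *IEEE Trans. Power Syst.*, vol. 28, no. 2, 2013.

[3] F. Yao, A. Demers, and S. Shenker, "A scheduling model for reduced CPU energy," in *Proc. IEEE FOCS*, 1995.

[4] A. Tamir, "Least majorized elements and generalized polymatroids," *Math. Oper. Res.*, vol. 20, no. 3, 1995.

[5] L. Gan, U. Topcu, and S. H. Low, "Distributed load balancing with nonconvex constraints: A randomized algorithm with application to electric vehicle charging scheduling," arXiv:1401.7604, 2014.

[6] F.-H. Liu, H.-H. Liu, and P. W. H. Wong, "Non-preemptive scheduling in a smart grid model and its implications on machine minimization," arXiv:1602.06659, 2016.

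[7] A. Goel and A. Meyerson, "Simultaneous optimization via approximate majorization for concave profits or convex costs," *Algorithmica*, vol. 44, no. 4, 2006.

[8] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[9] L. R. Ford and D. R. Fulkerson, *Flows in Networks*. Princeton University Press, 1962.

[10] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*. Yale University Press, 1956.

[11] S. W. Golomb, *Shift Register Sequences*. Holden-Day, 1967.
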